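# Haxell's Factor Two Is Paid Only Once: Bounds and Distributed Algorithms for k-Independent Transversals

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-independent transversal of a vertex-partitioned graph is an independent set with $k$ vertices in every part. We prove that one exists whenever the maximum degree is $\Delta\ge1$ and every part has at least $(k+1)(\Delta+1)-2$ vertices. The case $k=1$ is Haxell's theorem, and the previous general bound was $2k\Delta$.

If parts may contain edges, our bound is exactly optimal for all $k$ and $\Delta$. If parts must be independent sets, it is optimal for $\Delta\le2$ and within an additive $\Delta-2$ of optimal otherwise. At the same part size, the transversal can be sampled with uniform marginals inside each part.

We also give distributed algorithms that approach the bound. When the parts have constant diameter in the network, a deterministic LOCAL algorithm running in $\operatorname{poly}(\log n)$ rounds takes a $1/(\Delta+1)$ share of every part, up to an additive $\operatorname{poly}(\log n)$.

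## 1 Introduction

The ultrafast coloring algorithm of Halldórsson, Nolin and Tonoyan [HNT21] creates slack in very dense almost-cliques by putting aside some nodes of each, with no edges between the sets put aside. They abstract this task as finding a *$k$-independent transversal*. They solve it for parts of size $ck\Delta$, where $c$ is a large constant and $k\ge\Delta^{\delta/(1+\delta)}\log n$ for a constant $\delta>0$. They also show that parts of size $\Theta(k\Delta/\log(k\Delta))$ can be too small.

For $k=1$, the threshold is exactly $2\Delta$ [Hax01, ST06]. This is almost twice the $\Delta+1$ that disjoint cliques require. Cutting each part into $k$ pieces gives the bound $2k\Delta$, which pays this factor for every chosen vertex. We ask whether that is necessary: *is Haxell's factor two a cost per chosen vertex, or a cost per part?*

**Our results.** It is a cost per part. The first vertex from a part costs $2\Delta$, and each further one costs $\Delta+1$.

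Let $b(k,\Delta)$ be the least $b$ such that parts of size at least $b$ force a $k$-independent transversal in every graph of maximum degree at most $\Delta$. Parts may contain edges unless we say otherwise.

> **Theorem 1.** Let $G$ have maximum degree $\Delta\ge1$, and let $\lambda\le2\Delta$ be its largest Laplacian eigenvalue. Let $V_1,\dots,V_m$ be disjoint vertex sets and $k_1,\dots,k_m$ positive integers. If
> $$|V_i|\ge(k_i-1)(\Delta+1)+\lambda\quad\text{for all } i,$$
> then some independent set has $k_i$ vertices in each $V_i$. Moreover, for all $k,\Delta\ge1$,
> $$b(k,\Delta)=(k+1)(\Delta+1)-2 .$$

In particular, for every partition, some independent set contains at least $\lfloor(|V_i|+2)/(\Delta+1)\rfloor-1$ vertices of every part $V_i$. The greedy bound $n/(\Delta+1)$ thus holds in all parts at once, with a loss of less than two per part.

The parts in [HNT21] are independent sets. For that version we determine the threshold exactly when $\Delta\le2$, and otherwise only within an additive $\Delta-2$ (Section 6).

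No larger parts are needed to control how often each vertex is chosen.

> **Theorem 2.** Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge1$, and let $b=(k+1)(\Delta+1)-2$. Suppose that numbers $p_v\in[0,k/b]$ sum to $k$ on every part. Then there is a random independent set $S$ that always has exactly $k$ vertices in every part and satisfies $\Pr[v\in S]=p_v$ for every $v$.

For parts of size at least $b$, one may take $p_v=k/|V_i|$ for $v\in V_i$. Our last theorem shows how close local algorithms get to Theorem 1.

> **Theorem 3.** Let $G$ have maximum degree $\Delta\ge1$, and put $s_i=|V_i|/(\Delta+1)$.
>
> (a) If the parts are independent sets, one randomized CONGEST round gives, w.h.p., an independent set with at least $s_i-O(\sqrt{s_i\log n})$ vertices in every $V_i$.
>
> Suppose instead that every part has diameter $O(1)$ in the communication network. Then deterministic LOCAL algorithms compute:
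>
> (b) a $k$-independent transversal in $k\cdot\operatorname{poly}(\log n)$ rounds, provided $s_i\ge k+2$ for all $i$;
>
> (c) an independent set with at least $s_i-O(\log^8n)$ vertices in every $V_i$, in $\operatorname{poly}(\log n)$ rounds.

Part (a) removes the factor $\Delta^{\delta/(1+\delta)}$ from the condition on $k$ in [HNT21]. For $k=\omega(\log n)$, it also lowers the required part size to the optimal $(1+o(1))k(\Delta+1)$. The round complexity and the loss in (c) do not depend on $\Delta$ or on the part sizes.

**Our Techniques.** Theorem 1 follows from a topological Hall theorem *with multiplicities* (Theorem 4), which holds for all simplicial complexes. It needs one unit of connectivity per part, however many vertices the part demands. Theorem 2 uses a combinatorial counterpart, in which an alternating tree pays for one pending vertex per part. Section 2.3 gives more intuition.

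### 1.1 Related work

Haxell [Hax95, Hax01] proved $b(1,\Delta)\le2\Delta$, and Szabó and Tardos [ST06] proved that this is tight. The share $\lfloor|V_i|/(2\Delta)\rfloor$ appears in the work of Aharoni et al. [AAB+17] on fair representation.

The closest work is by Dai, Liu and Zhang [DLZ25]. Their Problem 4 asks for the threshold when the parts are independent. They give the bound $2k^2\Delta$ in general. Extending Loh and Sudakov [LS07], they also prove that $(k+\varepsilon)\Delta$ suffices if every vertex has $o(\Delta)$ neighbors in each part. Our results need no such assumption.

Splittings into several fair independent sets are known for paths [AM17]. They are also known when the number of sets is a prime power exceeding a weighted count of each vertex's distance-two neighborhood [BCF+18]. Colorings that are equitable on every part are studied in [BV26].

The topological Hall theorem is due to Aharoni and Haxell [AH00] and Meshulam [Mes01]. Its matroid extension by Aharoni and Berger [AB06] allows multiplicities, but asks for connectivity equal to the total demand. That again gives $2k\Delta$.

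The case $k=1$ of Theorem 2 is due to Aharoni, Berger and Ziv [ABZ07]. We adapt their weight-reduction argument, in the form given by Graf, Harris and Haxell [GHH22]. The use of slack to force an alternating tree to grow is as in Graf and Haxell [GH20]. For $\Delta=1$, our distributed problem is a one-sided form of degree splitting [GHK+17].

## 2 Preliminaries

### 2.1 The Model and Basic Notation

Throughout, $q=\Delta+1$ and $V_I=\bigcup_{i\in I}V_i$. For a vertex set $X$, let $N(X)$ be the set of vertices with a neighbor in $X$, and let $N[X]=N(X)\cup X$. For weights $w$, we write $w(X)=\sum_{v\in X}w(v)$.

In the distributed setting, $G$ is a subgraph of an $n$-node synchronous network. Nodes have $O(\log n)$-bit identifiers and know $n$, $\Delta$, $k$ and their own part. Messages are unbounded in LOCAL and have $O(\log n)$ bits in CONGEST. Local computation is free. Distances are measured in the network.

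For a simplicial complex $K$, we write $\eta(K)\ge t$ if $\tilde H_j(K;\mathbb R)=0$ for all $-1\le j\le t-2$. Thus $\eta(K)\ge1$ says that $K$ has a vertex. The subcomplex induced on $U$ is $K[U]$. The homology of a poset is that of its complex of chains.

### 2.2 Connectivity, Concentration, & Rounding

We use five known results.

**Proposition 1** ([ABM05]). *If a graph $H$ has at least one edge and largest Laplacian eigenvalue $\lambda(H)$, then its independence complex satisfies $\eta\ge|V(H)|/\lambda(H)$.*

**Proposition 2** ([ST06]). *For every $\Delta\ge1$, there is a graph of maximum degree $\Delta$, partitioned into parts of size $2\Delta-1$, that has no 1-independent transversal.*

**Proposition 3** ([Fin92]). *Let $f_1,\dots,f_N\ge0$ be functions of independent random variables, each variable being used by at most $\Delta$ of the functions. Then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^\Delta)^{1/\Delta}$.*

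**Proposition 4** (the Komlós bound [GFL26, KL26], in the rounding form of [LSV86]). *For vectors $a_1,\dots,a_N$ with $\|a_j\|_2\le1$ and any $x\in[0,1]^N$, some $y\in\{0,1\}^N$ satisfies $\|\sum_j(y_j-x_j)a_j\|_\infty=O(1)$.*

**Proposition 5** ([RG20], applied to a power of the network). *For any $t\ge1$, a deterministic algorithm running in $t\cdot\operatorname{poly}(\log n)$ rounds partitions the nodes into clusters and gives the clusters $O(\log n)$ colors. Nodes in one cluster are within distance $t\cdot\operatorname{poly}(\log n)$. Distinct clusters of the same color are at distance more than $t$.*

### 2.3 Technical Introduction

*Two prices.* Fixing a vertex in an independent set removes at most $\Delta+1$ candidates. One unit of connectivity of the independence complex can cost $2\Delta$ candidates. Cutting parts into pieces buys connectivity for every chosen vertex. We instead fix up to $k_i-1$ vertices per part at the lower price, and buy connectivity only once per part.

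*One pending vertex per part.* In an alternating tree, a pending vertex waits for its blockers to move away. When a blocker is found, we add its whole part to the tree, together with all vertices chosen there. A later pending vertex is then never blocked from that part, so the tree has fewer pending vertices than parts.

*A potential that loses little.* For Theorem 3(c), we value every vertex that is still available at $1/q$. Picking available vertices at a common rate does not decrease any part's value in expectation. Discrepancy rounding turns this into a deterministic guarantee with small additive error.

**Organization of the paper.** Section 3 proves Theorem 1, Section 4 proves Theorem 2, and Section 5 proves Theorem 3. Section 6 treats independent parts.

## 3 The Exact Threshold

### 3.1 Hall's Theorem with Multiplicities

Let $K$ be a finite simplicial complex, $V_1,\dots,V_m$ disjoint sets of its vertices, and $k_1,\dots,k_m\ge1$ integers. A face $\sigma$ is *deficient* if $|\sigma\cap V_i|<k_i$ for all $i$. In particular, the empty face is deficient.

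**Theorem 4.** *Suppose that for every nonempty $I\subseteq[m]$ and every deficient face $\sigma\subseteq V_I$, the link of $\sigma$ in $K[V_I]$ satisfies $\eta\ge|I|$. Then some face of $K$ has at least $k_i$ vertices in each $V_i$.*

When all $k_i=1$, only the empty face is deficient, and this is the usual topological Hall theorem.

*Proof.* Let $Y_I$ be the poset of non-deficient faces of $K[V_I]$, ordered by inclusion. We first show that $\eta(Y_I)\ge|I|$.

Start with the poset of all faces of $K[V_I]$, including $\emptyset$. It has a least element, so it is acyclic. Delete the deficient faces one at a time, in order of nondecreasing size.

Consider the step that deletes $\sigma$ from the current poset $P$. All proper subsets of $\sigma$ are already gone, and all its proper supersets remain. So the complex of $P$ is obtained from that of $P-\sigma$ by attaching a cone over $L$, the barycentric subdivision of the link of $\sigma$. The Mayer–Vietoris sequence contains
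$$\tilde H_j(L)\longrightarrow\tilde H_j(P-\sigma)\longrightarrow\tilde H_j(P).$$
For $j\le|I|-2$, the first group vanishes by hypothesis and the last by induction. Hence so does the middle one, and $\eta(Y_I)\ge|I|$.

Next we construct an augmentation-preserving chain map $f$ from the simplex on $[m]$ to $Y_{[m]}$, with $f(I)$ supported in $Y_I$. We use induction on $|I|$. Since $Y_J\subseteq Y_I$ for $J\subseteq I$, the chain $f(\partial I)$ is a reduced $(|I|-2)$-cycle in $Y_I$. It is therefore a boundary there, and we let $f(I)$ be a filling.

Label each non-deficient face $\tau$ by the least $i$ with $|\tau\cap V_i|\ge k_i$. Faces in $Y_I$ receive labels in $I$. The labels define a simplicial map $g$ to the simplex on $[m]$.

The chain map $gf$ sends each face $I$ to a multiple of $I$, and it preserves the augmentation. By induction on $|I|$, it is the identity. In particular $gf([m])\ne0$, so some chain of faces $\tau_1\subset\dots\subset\tau_m$ carries all $m$ labels. Its largest face has at least $k_i$ vertices in each $V_i$. ∎

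### 3.2 Proof of Theorem 1

**Upper bound.** Apply Theorem 4 to the independence complex of $G$. The link of a deficient face $\sigma\subseteq V_I$ is the independence complex of $H=G[V_I\setminus N[\sigma]]$. We have
$$|V(H)|\ge\sum_{i\in I}\bigl(|V_i|-(k_i-1)q\bigr)\ge\lambda|I|.$$
If $H$ has no edges, the link is a nonempty simplex and is acyclic.

Otherwise, note that the Laplacian quadratic form is a sum of nonnegative terms over edges. Therefore $\lambda(H)\le\lambda$, and Proposition 1 gives $\eta\ge|I|$. This proves the first claim. Since $\lambda\le2\Delta$,
$$b(k,\Delta)\le(k-1)q+2\Delta=(k+1)q-2 .$$

**Lower bound.** Take the graph of Proposition 2, and add to each part $k-1$ new components $K_{\Delta+1}$ lying inside that part. Every part now has $(k+1)q-3$ vertices.

An independent set takes at most $k-1$ new vertices from each part. A $k$-independent transversal would thus contain an old vertex from every part, contradicting Proposition 2. ∎

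## 4 Prescribed Marginals

We first adapt Haxell's alternating-tree argument. The set $B$ below restricts where changes may occur, which we will need in Section 5.

Given an independent set $M$ and $B\subseteq[m]$, call an independent set *similar* to $M$ if it agrees with $M$ outside $V_B$ and has as many vertices as $M$ in every part.

**Lemma 1.** *For every independent set $M$, every $B\subseteq[m]$ and every $r\in B$, one of the following holds.*

1. *Some set similar to $M$ stays independent when a new vertex of $V_r$ is added.*
2. *There are a set $M'$ similar to $M$, a set $I\ni r$ of parts, a vertex set $X$ and an injection $\varphi:X\to I\setminus\{r\}$ with two properties. Each $x\in X$ has a neighbor in $M'\cap V_{\varphi(x)}$, and*
$$V_{I\cap B}\subseteq N[M'\cap V_I]\cup N(X).$$

*Proof.* Assume that (1) fails. A *configuration* is a similar set $M'$ together with a sequence $x_1,\dots,x_t$, where $t\ge0$, built as follows. Put $I_0=\{r\}$. For $s=1,\dots,t$, require
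$$x_s\in V_{I_{s-1}\cap B}\setminus\bigl(N[M'\cap V_{I_{s-1}}]\cup N(\{x_1,\dots,x_{s-1}\})\bigr).$$
Let $d_s=|N(x_s)\cap M'|$, and obtain $I_s$ by adding to $I_{s-1}$ the parts that meet $N(x_s)\cap M'$. We also require $d_s\ge1$ for $s<t$.

Each step with $d_s\ge1$ adds a new part, so there are finitely many configurations. Choose one for which $(d_1,\dots,d_t,\infty)$ is lexicographically least.

Suppose that $t\ge1$ and $d_t=0$, and let $x_t\in V_i$. Then $M'+x_t$ is independent, so $i\ne r$. Let $s<t$ be the first index with $i\in I_s$, and choose $y\in N(x_s)\cap M'\cap V_i$. The set $M''=M'-y+x_t$ is similar to $M$.

The vertex $x_t$ is adjacent to none of $x_1,\dots,x_s$, and $y$ is adjacent to none of $x_1,\dots,x_{s-1}$. Also, $M''$ and $M'$ agree on $V_{I_{s-1}}$. Thus $M''$ with $x_1,\dots,x_s$ is a configuration. Its vector is $(d_1,\dots,d_{s-1},d_s-1,\infty)$, contradicting minimality.

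Hence all $d_s\ge1$. Appending another vertex would decrease the vector, so no vertex can be appended. This is the inclusion in (2), with $I=I_t$ and $X=\{x_1,\dots,x_t\}$. Finally, let $\varphi(x_s)$ be any element of $I_s\setminus I_{s-1}$. ∎

In the rest of this section, $p$ is as in Theorem 2, and $b=kq+\Delta-1$. Write $w^+=\max(w,0)$.

**Lemma 2.** *For every $w:V\to\mathbb Z$, there is an independent set $S$ with at most $k$ vertices in each part and $w(S)\ge\sum_vp_vw^+(v)$.*

*Proof.* We use induction on $w^+(V)$. Let $\mu_i$ be the maximum weight in $V_i$, and let $W_i\subseteq V_i$ be the set where it is attained. Call $i$ *active* if $\mu_i>0$.

Suppose some independent set consists of $k$ vertices from each active $W_i$. Its weight is $k\sum_i\mu_i^+\ge\sum_vp_vw^+(v)$, and we are done. This includes the case with no active parts.

Otherwise, take a minimal set $J$ of active parts for which no such independent set exists, and take $r\in J$. Choose an independent set $M\subseteq W_J$ with $k$ vertices in each $W_i$, $i\in J\setminus\{r\}$, and as many as possible in $W_r$. It has fewer than $k$ vertices in $W_r$.

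Apply Lemma 1 in $G[W_J]$ with $B=J$. By the choice of $M$, outcome (2) holds. Put $Y=M'\cap W_I$. Then
$$W_I\subseteq N[Y]\cup N(X),\qquad |X|\le|I|-1\le|Y|/k,$$
and every vertex of $X$ has a neighbor in $Y$. In particular, $Y\ne\emptyset$.

Define
$$h(v)=|N[v]\cap Y|+\mathbf 1\bigl[v\in N(X)\setminus N[Y]\bigr].$$
This function equals 1 on $Y$ and is at least 1 on $W_I$. Its total is at most $|Y|q+|X|(\Delta-1)\le|Y|b/k$. Therefore
$$\sum_vp_vh(v)\le|Y|.\tag{1}$$

Apply the induction hypothesis to $w'=w-h$ to obtain a set $S$. Then, while some $y\in Y$ has $N[y]\cap S=\emptyset$, add $y$ to $S$. If its part now has $k+1$ vertices of $S$, remove one of them that is not in $Y$. Such a vertex exists because $Y$ has at most $k$ vertices per part. The process ends, since $|S\cap Y|$ grows.

If $y\in Y\cap V_i$, then $w'(y)=\mu_i-1\ge0$. Every vertex of $V_i$ has $w'$-weight at most $\mu_i-1$, since weights are integers and $h\ge1$ on $W_i$. Hence $w'(S)$ never decreases.

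At the end, $S$ meets $N[y]$ for every $y\in Y$, so $h(S)\ge|Y|$. By (1),
$$w(S)=w'(S)+h(S)\ge\sum_vp_v\bigl((w')^+(v)+h(v)\bigr)\ge\sum_vp_vw^+(v).\qquad∎$$

**Proof of Theorem 2.** Given integer weights $w$, apply Lemma 2 to $w+L$, where $L>\sum_v|w(v)|$ is an integer. We obtain
$$w(S)+L|S|\ge\sum_vp_vw(v)+Lkm.$$
Since $|w(S)-\sum_vp_vw(v)|<L$, this forces $|S|=km$. It follows that $S$ has exactly $k$ vertices in every part and $w(S)\ge\sum_vp_vw(v)$.

Thus no rational hyperplane strictly separates $p$ from the indicator vectors of such sets, and $p$ lies in their convex hull. ∎

## 5 Distributed Algorithms

### 5.1 A Single Round

We analyze the classical random-priority rule (cf. [Lub86]). Each node draws a uniform number in $[0,1]$ and joins $S$ if its number is smaller than those of all its neighbors. The first $O(\log n)$ bits decide all comparisons w.h.p.

**Proof of Theorem 3(a).** Fix a part $V_i$. For the analysis, give its vertices private dummy neighbors until each has degree $\Delta$. This can only shrink $S\cap V_i$.

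Let $\tau_v$ be the smallest number drawn by a neighbor of $v\in V_i$. Then
$$\mathbb E\tau_v=\frac1q,\qquad\mathbb E\tau_v^2=\frac2{q(q+1)}.$$
Since $V_i$ is independent, the $\tau_v$ depend only on numbers drawn outside $V_i$. Given those numbers, the vertices $v\in V_i$ join $S$ independently, with probabilities $\tau_v$.

For $t>0$, put $\mu=1-e^{-t}$. Proposition 3 and the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
$$\mathbb Ee^{-t|S\cap V_i|}\le\mathbb E\prod_{v\in V_i}e^{-\mu\tau_v}\le\prod_{v\in V_i}\bigl(\mathbb Ee^{-\mu\Delta\tau_v}\bigr)^{1/\Delta}\le e^{-(\mu-\mu^2)s_i}.$$
Now $\mu-\mu^2\ge t-3t^2/2$. Markov's inequality with $t=\varepsilon/3$ yields
$$\Pr\bigl[|S\cap V_i|\le(1-\varepsilon)s_i\bigr]\le e^{-\varepsilon^2s_i/6}.$$
Take $\varepsilon=C\sqrt{\log n/s_i}$ for a large constant $C$, and apply a union bound over the parts. ∎

### 5.2 Local Augmentation

Call two parts adjacent if an edge of $G$ joins them. Given a part $r$, let $B_j$ be the set of parts within distance $j$ of $r$ in the resulting graph. Put $R=2\lceil(k+2)\ln n\rceil+2$.

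**Lemma 3.** *Suppose all parts have at least $(k+2)q$ vertices, and an independent set $M$ has at most $k$ vertices in each. Then outcome (1) of Lemma 1 holds for $B=B_R$.*

*Proof.* Suppose outcome (2) holds, and let $n_j=|I\cap B_j|$. Fix $j\le R-2$.

A vertex of $M'\cap V_I$ whose closed neighborhood meets $V_{I\cap B_j}$ lies in a part of $I\cap B_{j+1}$. There are at most $kn_{j+1}$ such vertices.

A vertex $x\in X$ with a neighbor in $V_{I\cap B_j}$ has $\varphi(x)\in I\cap B_{j+2}$. There are at most $n_{j+2}$ such vertices. Hence
$$(k+2)q\,n_j\le kq\,n_{j+1}+\Delta n_{j+2}\le(k+1)q\,n_{j+2}.$$
Starting from $n_0=1$, we get $n_R\ge e^{R/(2k+4)}>n$, which is impossible. ∎

**Proof of Theorem 3(b).** Start with $M=\emptyset$ and process the parts in any order. To process $r$, apply Lemma 3 $k$ times. This puts $k$ vertices in $V_r$ and preserves the counts in all other parts. It changes $M$ only on $V_{B_R}$, and reads it only on $V_{B_{R+1}}$.

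We simulate this sequential procedure in the standard way [GKM17]. Apply Proposition 5 with $t$ a sufficiently large multiple of $R$, and assign each part to the cluster containing its smallest identifier. Go through the colors in turn, letting each cluster process its own parts. Clusters of one color work in disjoint regions. The total number of rounds is $R\cdot\operatorname{poly}(\log n)$. ∎

### 5.3 Removing the Dependence on k

A family of vectors $(a_u)$ indexed by nodes is *local* if, for every coordinate, the nodes with a nonzero entry in it are within distance $O(1)$ of each other. Each node knows its own vector.

**Lemma 4.** *Given a local family with $\|a_u\|_2\le\beta$ and numbers $x_u\in[0,1]$, a deterministic $\operatorname{poly}(\log n)$-round algorithm finds $y_u\in\{0,1\}$ with $\|\sum_u(y_u-x_u)a_u\|_\infty=O(\beta\log n)$.*

*Proof.* Apply Proposition 5 with a large constant $t$, and apply Proposition 4 separately in each cluster. Each coordinate is affected by at most one cluster of each color. ∎

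**Lemma 5.** *There is a number $\theta=\theta(n,\Delta)$ with $1/12\le\theta q\le1/2$ such that the following holds. Given $A\subseteq V$ and a local family $(a_u)_{u\in A}$ with $\|a_u\|_2\le2$, a deterministic $\operatorname{poly}(\log n)$-round algorithm finds an independent set $T\subseteq A$ with*
$$\Bigl\|\sum_{u\in T}a_u-\theta\sum_{u\in A}a_u\Bigr\|_\infty=O(\log^7n).$$

*Proof.* We first reduce the degree and then derandomize a marking step.

*Reducing the degree.* Let $L=C\log^2n$ for a large constant $C$, and let $g_t=q2^{-t}$. Let $j$ be the largest integer $j\ge0$ with $g_j\ge L$, or $j=0$ if there is none.

We construct $A=U_0\supseteq\dots\supseteq U_j$ so that $G[U_t]$ has maximum degree at most $2g_t$. Given $U_t$, append to the vector of each $u\in U_t$ one coordinate for every $v\in U_t$, with entry $\mathbf 1[u\in N(v)]/\sqrt{2g_t}$. The family stays local, with norms $O(1)$. Apply Lemma 4 with all $x_u=1/2$, and let $U_{t+1}=\{u:y_u=1\}$.

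Degrees are halved up to an error of $O(\sqrt{g_t}\log n)$. The ratio of the maximum degree to $g_t$ starts below 1 and increases by $O(\log n/\sqrt{g_t})$ in step $t$. These increases sum to $O(\log n/\sqrt L)\le1$, as required.

The errors in the original coordinates are halved by each later step. For $U=U_j$ we therefore have
$$\Bigl\|\sum_{u\in U}a_u-2^{-j}\sum_{u\in A}a_u\Bigr\|_\infty=O(\log n).$$
All degrees in $G[U]$ are at most $D=\lceil2g_j\rceil$, and $4\le D=O(\log^2n)$.

*Marking.* Suppose each node of $U$ is marked independently with probability $1/D$. Let $d_u$ be the degree of $u$ in $G[U]$, and set
$$z_u=(1-1/D)^{D-d_u}\cdot\mathbf 1[u\text{ is marked and no neighbor of }u\text{ is marked}].$$
Then $z_u\in[0,1]$, and $\mathbb Ez_u=D^{-1}(1-1/D)^D$ for every $u$. Put $\theta=2^{-j}D^{-1}(1-1/D)^D$. It lies in the stated range, because $1/3\le g_j/D\le1/2$ and $1/4\le(1-1/D)^D\le1$.

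Compute a distance-2 coloring of $G[U]$ with $D^2+1$ colors, greedily along the decomposition of Proposition 5. We fix the marks one color class at a time.

Each $z_u$ depends on at most one mark from the current class. The conditional expectation of $\sum_uz_ua_u$ is therefore an affine function of the marks of that class. Its coefficient vectors can be computed locally, and they form a local family with norms at most $2(D+1)$. Lemma 4, with all $x_u=1/D$, fixes these marks while changing the conditional expectation by $O(D\log n)$ in each coordinate.

After all classes, the total change is $O(D^3\log n)=O(\log^7n)$. The support of $z$ is independent. One more application of Lemma 4, on this support and with $x=z$, gives $T$. ∎

Let $E=O(\log^7n)$ be the error bound of Lemma 5, and write $A_i=A\cap V_i$.

**Algorithm FairShare**

1. Set $S\gets\emptyset$ and $A\gets V$.
2. Repeat $\lceil12\ln n\rceil+1$ times:
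   - Give each $u\in A$ a vector with two coordinates per part $i$, namely $\mathbf 1[u\in V_i]$ and $|N[u]\cap A_i|/q$.
   - Compute $T$ by Lemma 5, and add it to $S$.
   - Replace each $A_i$ by a subset of $A_i\setminus N[T]$ of size $\max\{0,\lfloor(1-\theta q)|A_i|-qE\rfloor\}$.

**Proof of Theorem 3(c).** The vectors have norm at most $\sqrt2$. They are local because parts have constant diameter. Summed over $A$, the first coordinate of part $i$ equals $|A_i|$, and the second is at most $|A_i|$. Lemma 5 therefore gives
$$|T\cap V_i|\ge\theta|A_i|-E,\qquad|N[T]\cap A_i|\le\theta q|A_i|+qE .$$
The second inequality shows that the required subset of $A_i\setminus N[T]$ exists. The part can choose it in $O(1)$ rounds. The set $S$ stays independent, since $A$ never meets $N[S]$ after an iteration.

The potential $|S\cap V_i|+|A_i|/q$ starts at $s_i$ and drops by at most $2E+1$ per iteration. Each $A_i$ shrinks by a factor of at least $12/11$ per iteration, so it is empty at the end. Hence $|S\cap V_i|\ge s_i-O(E\log n)=s_i-O(\log^8n)$. ∎

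## 6 Refinements and Limits for Independent Parts

The lower bound in Section 3.2 places cliques inside the parts. Let $b_{\mathrm{ind}}(k,\Delta)$ be the threshold when all parts are independent sets, as in [HNT21] and [DLZ25].

**Theorem 5.** *For all $k\ge1$, we have $b_{\mathrm{ind}}(k,1)=2k$. For $\Delta\ge2$,*
$$k(\Delta+1)+1\le b_{\mathrm{ind}}(k,\Delta)\le k(\Delta+1)+\Delta-1 .$$
*In particular, $b_{\mathrm{ind}}(k,2)=3k+1$.*

*Proof.* The upper bounds follow from Theorem 1. For $\Delta=1$, two parts of size $2k-1$ joined by a perfect matching have no $k$-independent transversal.

For $\Delta\ge2$, take the graph of Proposition 2 and keep only $q\le2\Delta-1$ vertices of each part $U$. Replace $U$ by $q$ new parts, each containing one of these vertices. Add $kq-1$ new components $K_q$, each with one vertex in every one of these $q$ parts. All new parts are independent and have size $kq$.

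A $k$-independent transversal needs $kq$ vertices from these $q$ parts, and the cliques supply at most $kq-1$. It therefore contains a vertex of every original part $U$, contradicting Proposition 2. ∎

Theorem 5 determines $b_{\mathrm{ind}}$ within a factor $1+1/k$. The spectral form of Theorem 1 gives more for some graphs. If the least adjacency eigenvalue is $-\gamma$, then $\lambda\le\Delta+\gamma$. Parts of size $k(\Delta+1)+\gamma-1$ then suffice.

**Limitation.** We do not determine $b_{\mathrm{ind}}(k,\Delta)$ when $k\ge2$ and $\Delta\ge3$. We conjecture that it is $(k+o(1))\Delta$ for every fixed $k\ge2$. This would mean that, with independent parts, a second vertex comes almost for free at Haxell's threshold. We also leave open whether the loss in Theorem 3(c) can be made constant in $\operatorname{poly}(\log n)$ rounds.
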